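# Convergence, Sticking and Escape Are Universal: SGD Follows Its Diffusion Approximation for Exponentially Long Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Stochastic Gradient Descent (SGD) with constant step size $\varepsilon$ to the standard diffusion with the same drift and noise covariance. The loss is any coercive real-analytic function in any dimension, and the noise is nondegenerate with an exponential moment. We prove that the laws of the two processes stay within $\varepsilon^{1/10-o(1)}$ of each other for $e^{c/\varepsilon}$ iterations. The critical points may be arbitrarily degenerate, and the range of times is optimal up to the value of $c$. Consequently, the time for which SGD sticks to a saddle and the probability that it selects a given minimum depend asymptotically on the noise only through its covariance.

## 1 Introduction

Much of our picture of how SGD crosses a non-convex landscape has been computed from a diffusion model. For a loss $f$ on $\mathbb R^d$, the algorithm and the model are

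$$x_{k+1}=x_k-\varepsilon\nabla f(x_k)+\varepsilon\xi_{k+1},\tag{1}$$

$$dX_t=-\nabla f(X_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,\tag{2}$$

where $\Sigma=\sigma^2$ is the covariance of the noise. The classical justification of (2) covers $O(1/\varepsilon)$ iterations.

The interesting events take longer. Dudukalov et al. (2025) showed, in dimension one, that SGD sticks for about $\varepsilon^{-2K/(K+1)}$ iterations to a point where $K$ derivatives vanish. They conjectured the passage time through an inflection point. They also asked which minimum is reached first, and answered this for a V-shaped maximum. As they observe, the available diffusion approximations are too short for these questions unless the loss is convex. In higher dimensions the critical set may be singular, and escape may require a rare passage through a narrow channel.

We show that for analytic losses (2) remains valid through all of these phenomena, until the exponential time scale on which barriers are crossed.

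The proof has two parts. First, after a smoothing, SGD acts like (2) with an unknown extra drift of size about $\varepsilon^{11/10}$. Girsanov's theorem would control this drift for only polynomially many steps. The second and main part shows that its effect does not accumulate. Using subanalytic geometry, we prove that (2) satisfies Doeblin's condition at time $1/\varepsilon$ with a polylogarithmic constant. It therefore responds to perturbations like a Markov chain with polylogarithmically many states, however small the transition rates are.

Section 2 states the results and Section 3 discusses related work. The proofs are in the appendices.

## 2 Main Results

We impose two conditions.

**[H₁]** The function $f:\mathbb R^d\to\mathbb R$ is real-analytic, and $f(x)\to\infty$ as $|x|\to\infty$.

**[H₂]** The noise is adapted to a filtration $(\mathcal F_k)$, and

$$\mathbb E[\xi_{k+1}|\mathcal F_k]=0,\qquad \mathbb E[\xi_{k+1}\xi_{k+1}^\top|\mathcal F_k]=\Sigma(x_k),\qquad \mathbb E\big[e^{|\xi_{k+1}|/\kappa(x_k)}\big|\mathcal F_k\big]\le2.$$

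Here $\Sigma$ is smooth and positive definite, and $\kappa>0$ is continuous.

The noise may be discrete, anisotropic and state dependent, as mini-batch noise is. Fix $H$ and assume $f(x_0)\le H$. Constants depend only on $f,\Sigma,\kappa,H$ and on the other fixed quantities in a statement, and $\varepsilon$ is sufficiently small.

A *test function* is a function $\varphi:\mathbb R^d\to[0,1]$ with Lipschitz constant at most $\varepsilon^{-1/2}$. If a diffusion explodes, we give $\varphi$ the value $0$.

### 2.1 Suitable Time Scaling

**Theorem 2.1.** *Let [H₁] and [H₂] hold. There are $c,C>0$ such that, for all test functions $\varphi$ and all $n\le e^{c/\varepsilon}$,*

$$|\mathbb E\varphi(x_n)-\mathbb E\varphi(X_{n\varepsilon})|\le\Delta(\varepsilon):=\varepsilon^{1/10}\ln^C(1/\varepsilon).$$

The main ingredient is a stability property of the diffusion, which need not be reversible.

**Theorem 2.2.** *Let $Y$ solve (2) with an additional progressively measurable drift $b_t$, where $|b_t|\le\beta\varepsilon$ and $\beta\le1$. For all test functions $\varphi$ and all $T\le e^{c/\varepsilon}$,*

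$$|\mathbb E\varphi(Y_T)-\mathbb E\varphi(X_T)|\le(\beta+\sqrt\varepsilon)\ln^C(1/\varepsilon).$$

**Remark 2.3.**

1. The range of $n$ is optimal up to $c$. Take $f=(x^2-1)^2$, $\xi_k=\pm1$ and $x_0=1$. Since $f'(1/\sqrt3)<-1$, SGD never leaves its basin. The diffusion equilibrates between the two basins in time $e^{C/\varepsilon}$.
2. No fixed finite moment can replace the exponential one. With regularly varying tails, SGD changes basin in polynomial time (Wang et al., 2021).
3. Test functions resolve distances of order $\sqrt\varepsilon$. Successive conditioning and (C.1) extend the theorem to joint laws at any fixed number of times.
4. The exponent $1/10$ does not depend on $f$ or $d$. We do not claim that it is optimal.

### 2.2 Sticking to a Critical Point

To measure escape from a saddle, fix a regular value $a$ of $f$ just below the level of the saddle. Put

$$\tau=\varepsilon\min\{k:f(x_k)\le a\},\qquad \tau^X=\inf\{t:f(X_t)\le a\}.$$

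**Corollary 2.4.** *For every regular value $a$ and all $t\le e^{c/\varepsilon}$,*

$$\mathbb P(\tau^X\le t-1)-\Delta(\varepsilon)\le\mathbb P(\tau\le t)\le\mathbb P(\tau^X\le t+1)+\Delta(\varepsilon).$$

**Remark 2.5.** Let $d=1$, let $\sigma$ be constant, and let $f'(x)=x^K$ near $0$, with $K\ge2$ even. Rescaling turns (2) into $dZ=-Z^Kdt+\sigma\,dW$, which passes from $+\infty$ to $-\infty$ in finite time by Feller's test. Hence the number of steps SGD needs to cross a small fixed neighborhood of $0$, multiplied by $\varepsilon^{2K/(K+1)}$, converges in law to that passage time. This is the order conjectured by Dudukalov et al. (2025).

### 2.3 Choosing a Minimum

A *minimal set* is a connected component of a sublevel set $\{f\le a\}$ on which $f\equiv a$. An isolated local minimum is an example. There are finitely many minimal sets $\mathcal M_i$ in $\{f\le H\}$.

Let $\mathcal W_i(\delta)$ be the component of $\{f<f(\mathcal M_i)+\delta\}$ containing $\mathcal M_i$. These wells shrink to $\mathcal M_i$ as $\delta\downarrow0$.

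**Corollary 2.6.** *Fix a small $\delta>0$. Let $p_i$ and $p_i^X$ be the probabilities that $\mathcal W_i(\delta)$ is the first well entered by SGD and by $X$, respectively. Then $|p_i-p_i^X|\le\Delta(\varepsilon)$ and $\sum_ip_i\ge1-\Delta(\varepsilon)$.*

Thus the selection problem reduces to a Dirichlet problem for the generator of (2). In dimension one it is explicit. If $\sigma$ is constant and $x_0$ lies in the interval $[l,r]$ between two adjacent wells, SGD chooses the right well with probability

$$\frac{\int_l^{x_0}e^{2f/(\varepsilon\sigma^2)}}{\int_l^{r}e^{2f/(\varepsilon\sigma^2)}}+O(\Delta(\varepsilon)).$$

## 3 Related work and discussion

**Diffusion approximation.** Li, Tai and E (2017) and Hu et al. (2019) treat $O(1/\varepsilon)$ iterations. Feng et al. (2019) and Li and Wang (2022) obtain bounds uniform in time, with better rates than ours, under strong convexity. For general losses the latter paper reaches $O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations. Li, Wang and Arora (2022), building on Katzenberger (1991), describe $O(\varepsilon^{-2})$ iterations near a nondegenerate manifold of minima.

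**Dynamics near critical points.** Escape from strict saddles goes back to Ge et al. (2015), and Lemma C.2 is an estimate of that kind. Zhang et al. (2026) find the scaling limit of the invariant law at flat minima of convex losses. Larsson (2026) studies Langevin dynamics along zero sets of analytic potentials. For reversible diffusions, estimates stronger than Proposition A.9 follow from the spectral gap method of Holley et al. (1989).

**Large deviation theory.** On exponential time scales, transitions depend on the whole cumulant generating function of the noise (Azizian et al., 2025). Those estimates determine times up to factors $e^{o(1/\varepsilon)}$, so they do not resolve the phenomena studied here.

**Methods.** Lifting vector fields by a preparation theorem and extending them stratum by stratum are ideas from Lipschitz stratification (Mostowski, 1985; Parusiński, 1994). Chzhen and Schechtman (2026) use that theory in optimization. Itô's formula requires our vector fields to be gradients, which is the point of Proposition A.5. We also use Krylov's occupation estimate, Hille's resolvent approach to analytic semigroups, and the Bismut–Elworthy–Li formula.

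## 4 Conclusion

For analytic losses and nondegenerate light-tailed noise, the diffusion (2) describes the descent of SGD, its sticking times and its choice of minimum on every subexponential time scale. Our constants are not explicit. The method does not cover degenerate covariances, nonsmooth losses or heavy tails.

## References

- Azizian, Iutzeler, Malick, Mertikopoulos (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- Chzhen, Schechtman (2026). On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
- Cluckers, Miller (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.
- van den Dries, Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Dudukalov, Logachov, Lotov, Prasolov, Prokopenko, Tarasenko (2025). Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.
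- Elworthy, Li (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125.
- Feng, Gao, Li, Liu, Lu (2019). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
- Fleming, Soner (2006). *Controlled Markov Processes and Viscosity Solutions.* Springer.
- Ge, Huang, Jin, Yuan (2015). Escaping from saddle points. *COLT.*
- Holley, Kusuoka, Stroock (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Hu, Li, Li, Liu (2019). On the diffusion approximation of nonconvex stochastic gradient descent. *Ann. Math. Sci. Appl.* 4.
- Katzenberger (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- Krylov (1980). *Controlled Diffusion Processes.* Springer.
- Larsson (2026). Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
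- Li, Tai, E (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML.*
- Li, Wang (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? *ICLR.*
- Mostowski (1985). Lipschitz equisingularity. *Dissertationes Math.* 243.
- Parusiński (1994). Lipschitz stratification of subanalytic sets. *Ann. Sci. ENS* 27.
- Stein (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton.
- Wang, Oh, Rhee (2021). Eliminating sharp minima from SGD with truncated heavy-tailed noise. arXiv:2102.04297.
- Yomdin, Comte (2004). *Tame Geometry with Application in Smooth Analysis.* Springer.
- Zhang, Mao, Mukherjee (2026). Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.

## A Technical Results

### A.1 Conventions and a Rough Bound

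Write $\ell=\ln(1/\varepsilon)$. Let $P_t$ and $\mathcal L$ be the semigroup and generator of $X$.

Replace $f$ by $\chi\circ f$, where $\chi\in C^7$ is nondecreasing and piecewise polynomial, equal to the identity up to $H+5$ and constant beyond $H+6$. Make $\Sigma$ constant outside a large ball. Once SGD leaves $\{f<H+5\}$, use Gaussian noise of covariance $\Sigma(x_k)$. By Lemma A.1, these changes affect our probabilities by at most $e^{-c/\varepsilon}$.

All bounds are now global, $f$ is globally subanalytic, and $f=\max f$ outside an open ball $\mathcal B$. Initial points are arbitrary in Sections A.1–A.4, and lie in $\{f\le H+2\}$ afterwards.

**Lemma A.1.** *Let $\ell\le L\le1/\varepsilon$. With probability at least $1-e^{-3L}$, for all $k\le n\le e^{2L}$ we have $|x_{k+1}-x_k|\le C\varepsilon L$ and*

$$f(x_n)-f(x_k)\le-\frac\varepsilon2\sum_{k\le i<n}|\nabla f(x_i)|^2+C\varepsilon^2(n-k)+C\varepsilon L,\tag{A.1}$$

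$$f(x_n)-f(x_k)\le C\sqrt{\varepsilon L}.\tag{A.2}$$

*The continuous-time analogues hold for $X$ and $Y$ up to time $e^{2L}$.*

*Proof.* For a step $z$, the Taylor remainder of $f$ is at most $C\min(|z|,|z|^2)$. Hence, by [H₂],

$$\exp\Big(\frac c\varepsilon\Big[f(x_n)+\frac\varepsilon2\sum_{i<n}|\nabla f(x_i)|^2-C\varepsilon^2n\Big]\Big)$$

is a supermartingale. A union bound gives (A.1), and [H₂] gives the bound on the steps.

By the Łojasiewicz inequality, or Lemma A.4(ii) below, $|\nabla f|\ge c\operatorname{dist}(f,\mathcal E_0)$ for a finite set $\mathcal E_0$. A rise violating (A.2) would cross upwards an interval of length $C'\sqrt{\varepsilon L}$ on which $|\nabla f|\ge C'\sqrt\varepsilon$, with $C'$ large. This contradicts (A.1). The argument in continuous time is the same. ∎

### A.2 Functions Adapted to the Landscape

"Definable" means globally subanalytic. We use analytic cell decomposition, dimension theory, and the following facts (van den Dries and Miller, 1996; Yomdin and Comte, 2004).

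- Sets in a definable family have boundedly many components, each path connected.
- If they have dimension at most $k$, their intersection with a ball of radius $R$ is covered by $C(R/r)^k$ balls of radius $r\le R$.

We also use the preparation theorem of Parusiński and Lion–Rolin (Cluckers and Miller, 2011, Theorem 2.4). Given finitely many definable sets and functions $g(x',y)$, $y\in\mathbb R$, there is a compatible finite partition into graphs $\{y=\theta(x')\}$ and bands. On each band there is a definable center $\theta(x')\ne y$ such that

$$g=a(x')\,|y-\theta|^r\,U\big(a_1(x')|y-\theta|^{r_1},\dots,a_N(x')|y-\theta|^{r_N}\big).\tag{A.3}$$

Here $a$ and the $a_i$ are definable, the arguments of $U$ are bounded, and $U$ is analytic and nonzero on the closure of their range.

A *system* $\mathcal G$ is a decomposition of $\mathbb R^n$ into analytic cells, with a finite list of definable analytic functions of constant sign on each cell. Define the symmetric convex set

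$$\mathcal G(x)=\{v\text{ tangent to the cell of }x:\ |\partial_vg(x)|\le|g(x)|\text{ for all listed }g\}.$$

A system *contains* a function if it is listed on every cell, and contains a set if the set is a union of cells. A system can be enlarged to contain given definable data, which shrinks $\mathcal G(x)$. After refining cells, it can also be pulled back by a definable map.

Everything may depend definably on parameters $p$, taken as the first coordinates. Then $v\in\mathcal G(x)$ means $(0,v)\in\mathcal G(p,x)$. **Constants never depend on parameters.**

**Lemma A.2.** *Let $\mathcal G$ contain a definable map $\Pi:\mathbb R^n\to\mathbb R^m$. There is a system $\mathcal H$ on $\mathbb R^m$ such that every $w\in\mathcal H(\Pi x)$ equals $\partial_v\Pi(x)$ for some $v\in C\mathcal G(x)$.*

*Proof.* By passing to the graph of $\Pi$ and iterating, we may assume $\Pi(x',y)=x'$. Prepare the listed functions. Let $\mathcal H$ contain the bases of the pieces, all $\theta,a,a_i$, and the restrictions of the listed functions to the graphs. Take $v=(w,\partial_w\theta)$. Then $\partial_v(y-\theta)=0$, and (A.3) gives $|\partial_vg|\le C|g|$. ∎

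A *$k$-sheet* is the graph of a definable analytic map $\zeta$ with bounded derivative over an open subset of a $k$-dimensional coordinate plane. Sorting points by their tangent planes writes any definable set of dimension at most $k$ as a union of boundedly many $k$-sheets and a set of dimension less than $k$.

**Lemma A.3.** *For a $k$-sheet $M$ and a system $\mathcal G$, there is a closed definable $Z$ with $\overline M\setminus M\subset Z\subset\overline M$ and $\dim Z<k$, such that the following holds. If $x\in M$ and $0<R\le\operatorname{dist}(x,Z)$, then:*

- *all vectors of $T_xM$ of length at most $R$ lie in $C\mathcal G(x)$;*
- *$\zeta$ is defined, with $|D^2\zeta|\le C/R$, within distance $cR$ of the projection of $x$.*

*Proof.* Pull $\mathcal G$ back to the domain of $\zeta$, and list also the first derivatives of $\zeta$. Prepare with respect to each coordinate $y$ in turn. By (A.3), $|\partial_yg|\le C|g|/|y-\theta|$.

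Let $Z'$ be the closure of the union of the non-open cells, the graphs, the graphs of the centers, and the boundary of the domain. Then $|\nabla g|\le C|g|/\operatorname{dist}(\cdot,Z')$. Take for $Z$ the part of $\overline M$ over $Z'$. Since $D\zeta$ is bounded, the distances to $Z$ and $Z'$ are comparable. ∎

**Lemma A.4.** *Let $\mathcal G$ be a system.*

*(i) For a definable $C^1$ function $g$, there is an enlargement $\mathcal H$ of $\mathcal G$ with the following property. For all $x,x'$ and $v\in\mathcal H(x)$, there is $v'\in C\mathcal G(x')$ with*

$$|v'-v|\le C|x'-x|,\qquad |v'\cdot\nabla g(x')-v\cdot\nabla g(x)|\le C|g(x')-g(x)|.$$

*(ii) There is $m$ such that, for all $z,q\in\mathbb R^d$, some nonempty $\mathcal E\subset\mathbb R$ with at most $m$ points has the following property. At each $x$ there is $w\in C\mathcal G(x)$ with*

$$|w|\le C|x-z|,\qquad w\cdot(\nabla f(x)-q)=\operatorname{dist}(f(x)-q\cdot x,\mathcal E).$$

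*Proof.* (i) Apply Lemma A.2 to $(x,x')\mapsto x$. Use the pullback of $\mathcal G$ by $x'$, enlarged by $x'-x$ and $g(x')-g(x)$.

(ii) Treat $z,q$ as parameters and enlarge $\mathcal G$ by $x-z$. Apply Lemma A.2 to $f(x)-q\cdot x$, and then Lemma A.3 with $M=\mathbb R$. ∎

**Proposition A.5.** *For every system $\mathcal G$ there is a system $\mathcal H$ with the following property. For all $z$, all $v\in\mathcal H(z)$ and $\alpha\in\{0,1\}$, there is a function $u$ with $\operatorname{Lip}\nabla u\le C$ such that, for all $x$,*

$$\nabla u(x)\in C\mathcal G(x),\qquad \big|u(x)-v\cdot(x-z)-\alpha|x-z|^2\big|\le\tfrac12|x-z|^2.$$

*Proof.* Call $u$ *$\mathcal G$-adapted on $\Gamma$* if $\operatorname{Lip}\nabla u\le C$ and $\nabla u\in C\mathcal G$ on $\Gamma$. Write $d_\Gamma=\operatorname{dist}(\cdot,\Gamma)$. We prove the following by induction on $\dim E$.

> For a definable set $E$ and a system $\mathcal G$ there is a system $\mathcal H$ with this property. For every nonempty closed $\Gamma$ and every $\gamma>0$, a function $u_0$ that is $\mathcal H$-adapted on $\Gamma$ can be changed by at most $\gamma d_\Gamma^2$ to become $\mathcal G$-adapted on $\Gamma\cup E$. The new constant depends on the old one and on $\gamma$, but not on $\Gamma$.

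The proposition is the case $E=\mathbb R^n$, $\Gamma=\{z\}$.

*One sheet.* Let $E=M$ be a sheet. Enlarge $\mathcal G$ to contain $M$, and enlarge it again by Lemma A.4(i). Then for $x,x'\in M$, each $v\in\mathcal G(x)$ is within $C|x-x'|$ of $T_{x'}M$. For this $\mathcal G$ take $\mathcal H$ from Lemma A.4(i) and $Z$ from Lemma A.3. Assume for now that $\Gamma\supset Z$.

For $x\in M\setminus\Gamma$, transport $\nabla u_0$ from a nearest point of $\Gamma$. This shows that $\nabla u_0(x)$ is within $Cd_\Gamma(x)$ of $C\mathcal G(x)\subset T_xM$. So its normal part satisfies $|\nu(x)|\le Cd_\Gamma(x)$, and by Lemma A.3 its tangential part lies in $C\mathcal G(x)$. Put $\nu=0$ on $\Gamma$. We claim that on the closed set $\Gamma\cup M$,

$$|\nu(x)-\nu(x')|\le C|x-x'|,\qquad|\nu(x)\cdot(x'-x)|\le C|x-x'|^2.$$

If $|x-x'|\ge cd_\Gamma(x)$, both bounds follow from the size of $\nu$. Otherwise both points lie on a patch of $M$ with curvature at most $C/d_\Gamma(x)$, which gives the second bound. The tangential part of $\nabla u_0(x)$ is within $C|x-x'|$ of $T_{x'}M$. Writing $P^\perp_{x'}$ for the normal projection, we get

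$$\nu(x')=P_{x'}^\perp\nu(x)+O(|x-x'|)=\nu(x)+O(|x-x'|).$$

Whitney's extension theorem (Stein, 1970, Ch. VI) now gives $w$ with $\operatorname{Lip}\nabla w\le C$, and with $w=0$, $\nabla w=-\nu$ on $\Gamma\cup M$. In particular $|\nabla w|\le Cd_\Gamma$ and $|w|\le Cd_\Gamma d_{\Gamma\cup M}$.

A Whitney partition of unity provides a cutoff $\chi$ equal to $1$ on $M\setminus\Gamma$, supported in $\{d_{\Gamma\cup M}\le c\gamma d_\Gamma\}$, with $|D^j\chi|\le C_\gamma d_\Gamma^{-j}$. Then $u_0+\chi w$ is as required.

*General case.* Write $E$ as a union of sheets $M_1,\dots,M_s$ and a remainder of lower dimension. Going from $M_s$ down to $M_1$, the one-sheet case produces successive systems and exceptional sets. Apply the induction hypothesis, with the last system, to the closure of the union of these sets and the remainder. Then add $M_1,\dots,M_s$ in order. ∎

**Corollary A.6.** *Let $\mathcal E$ be a set of boundedly many levels, and let $F=\operatorname{dist}(f,\mathcal E)$. There are $c_1>0$ and closed sets*

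$$\varnothing=Z_{-1}\subset Z_0\subset\dots\subset Z_d=\mathbb R^d,\qquad\dim Z_k\le k,$$

*depending definably on $\mathcal E$, with the following property. Put $R_k=\min(1,\operatorname{dist}(\cdot,Z_{k-1}))$. If $R=R_k(z)>0$, there is a map $\mathbf u:B(z,c_1R)\to\mathbb R^k$ such that:*

*(a) $\operatorname{Lip}D\mathbf u\le C/R$, and the singular values of $D\mathbf u$ lie in $[0.9,1.1]$;*

*(b) $|D\mathbf u\,\nabla f|\le CF/R$;*

*(c) for every $r>0$, the points of any level set of $\mathbf u$ that are within $r$ of $Z_k$ can be covered by $C$ balls of radius $r$.*

*Proof.* Use downward induction. Split $Z_k$ into sheets and a remainder. Let $\mathcal G$ contain the sheets and the functions $f-a$, $a\in\mathcal E$, and take $\mathcal H$ from Proposition A.5. Let $Z_{k-1}$ consist of the closure of the remainder and the sets given by Lemma A.3 for $\mathcal H$.

Suppose $z$ is within $\gamma R$ of a point $z'\in Z_k$, where $\gamma$ is a small constant. Apply Proposition A.5 at $z'$ to $k$ orthogonal tangent vectors of length $cR$, and divide by $cR$. This gives (a) and (b) on $B(z,3\gamma R)$.

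For (c), take $c_1\le\gamma$; we may assume $r\le\gamma R$. At a point of any sheet, the rows of $D\mathbf u$ span its tangent space. By the curvature bound, two points $y,y'$ of one sheet in this ball satisfy $|y-y'|\le2|\mathbf u(y)-\mathbf u(y')|$. So the points of a level set within $r$ of one sheet form a set of diameter at most $Cr$.

If $\operatorname{dist}(z,Z_k)>\gamma R$, use $k$ coordinates of the map already built for $k+1$, and decrease $c_1$. ∎

### A.3 The Loss Is Almost Monotone

**Proposition A.7.** *There are a constant $C_0$ and a set $\mathcal E=\mathcal E_\varepsilon$ of boundedly many levels with the following property. Let $\ell\le L\le\ell^2$, $\eta=\varepsilon L$ and $F=\operatorname{dist}(f,\mathcal E)$. With probability at least $1-e^{-L}$, on the time interval $[0,\varepsilon^{-2}]$:*

*(i) $f(X_t)\le f(X_s)+C_0\eta$ whenever $s\le t$;*

*(ii) if $f(X)$ oscillates by at most $a$ on $[0,t]$, where $a\ge\eta$, then $|X_t-X_0|^2\le Ca(t+\varepsilon)$;*

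*(iii) the set $\{t:F(X_t)\ge C_0\eta\}$ is covered by $C$ intervals of length $C/\eta$.*

*Proof.* **Step 1: two pathwise estimates.** Call the multiples of $\varepsilon$ grid times. Fix $u$ with $\operatorname{Lip}\nabla u\le C$ and $|\nabla u(X_0)|\le1$. Itô's formula applies to such functions (Krylov, 1980, Ch. 2). Use the exponential martingale inequality and a union bound over grid times and dyadic values of $\sup|\nabla u(X)|$. With probability at least $1-e^{-10L}$, for all grid times $s<t$,

$$\Big|u(X_t)-u(X_s)+\int_s^t\nabla u\cdot\nabla f\Big|\le C\sup_{[s,t]}|\nabla u(X)|\sqrt{\eta(t-s)}+C\eta(t-s).\tag{A.4}$$

We may also assume that $X$ oscillates by at most $C\sqrt{\varepsilon\eta}\le C\eta$ between consecutive grid times.

Let $t$ be a grid time and $\rho=\sup_{[0,t]}|X-X_0|$. Suppose $|f(X)-f(X_0)|\le a$ on $[0,t]$, with $a\ge\eta$. Proposition A.5 with $v=0$ and $\alpha=1$ gives $u\asymp|x-X_0|^2$ with

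$$|\nabla u\cdot\nabla f|\le C|f-f(X_0)|.\tag{A.5}$$

Then (A.4) gives $\rho^2\le Cat+C\rho\sqrt{\eta t}$, so $\rho^2\le Cat$. This proves (ii).

Next apply Proposition A.5 in $\mathbb R^{d+1}$ to a system containing $f(x)-\varepsilon^2y$, with $\varepsilon$ as a parameter. Let $\mathcal G_*$ be the pullback of the resulting system by $x\mapsto(x,\varepsilon^{-2}f(x))$. Take $v\in\mathcal G_*(X_0)$ and put $h=v\cdot\nabla f(X_0)$. Restrict the function obtained for the vector $(v,\varepsilon^{-2}h)$ to the hyperplane $y=\varepsilon^{-2}f(X_0)$. This gives $u$ with $\nabla u(X_0)=v$ and

$$|\nabla u\cdot\nabla f-h|\le C|f-f(X_0)|+C\varepsilon^2|x-X_0|.$$

Let $v_i$ be the semi-axes of the John ellipsoid of $\mathcal G_*(X_0)\cap\{|v|\le1\}$. Every $v$ in this set is $\sum\beta_iv_i$ with $|\beta_i|\le C$ and $|\beta_iv_i|\le|v|$. By taking linear combinations, we obtain (A.4) for all such $v$ at once, with $|v|+\rho$ in place of the supremum.

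Suppose now that $a=\delta h$ and $\eta\le\delta^2h$, where $\delta$ is below a small constant $\delta_0$. Then $\nabla u\cdot\nabla f\ge h/2$ along the path. For grid times $s'\le t'\le t$, (A.4) gives

$$v\cdot(X_{t'}-X_{s'})\le-\tfrac18h(t'-s')+C\rho^2+C\delta^2|v|^2.$$

Take first $s'=0$, $t'=t$, and use $\rho^2\le C\delta ht$. We conclude that

$$t\le C\delta|v|^2/h,\qquad\rho\le C\delta|v|,\qquad v\cdot(X_{t'}-X_{s'})\le C\delta^2|v|^2.\tag{A.6}$$

These conclusions do not mention $u$. By the Markov property and a union bound, they hold from every grid starting time with probability at least $1-e^{-L}$. The rest of the proof is deterministic.

**Step 2: proof of (i).** Put $\mathcal G_{d+1}=\mathcal G_*$, and obtain $\mathcal G_j$ from $\mathcal G_{j+1}$ by Lemma A.4(i) with $g=f$. Take $m$ from Lemma A.4(ii) for $\mathcal G_1$.

An *ascent of height $a$* is a stretch of grid times during which $f$ does not fall below its initial value, and which ends when $f$ has first risen by $a$. Suppose $a/\eta$ is large. For $i=0,\dots,m$, mark the last grid time at which the rise is at most $ia/(2m)$. Each marked point starts an ascent of height $a/2$, and $f$ increases by at least $a/(3m)$ between consecutive marked points.

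Suppose an ascent of height $a\ge C'\eta$ exists, with $C'$ large. We prove the following for $j=1,\dots,d+1$. For $j=d+1$ it is absurd, so (i) follows.

> An ascent of height $h\ge c_ja$ starts at a point $x$, and $\mathcal G_j(x)$ contains the ball of radius $R\le1$ in a $j$-dimensional subspace $V$. Moreover $R|q|=h$, where $q$ is the orthogonal projection of $\nabla f(x)$ onto $V$.

For $j=1$, use Lemma A.4(ii) with $z=q=0$. At one of the $m+1$ marked points, $f$ is at distance at least $a/(6m)$ from the $m$ exceptional values. That point lies in $\mathcal B$, so it carries $w\in C\mathcal G_1$ with $|w|\le C$ and $w\cdot\nabla f\ge ca$. Take $V=\mathbb Rw$.

For the induction step, fix a small constant $\delta$, cut the ascent at height $\delta h/2$, and mark it. Apply (A.6) with $v=Rq/|q|$. The path stays within $C\delta R$ of $x$, and $q\cdot X$ increases by at most $C\delta^2h$ between any two grid times. Hence $f(X)-q\cdot X$ increases by at least $c\delta h$ between consecutive marked points. By Lemma A.4(ii) with $z=x$, some marked point $x'$ carries $w\in C\mathcal G_1(x')$ with

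$$|w|\le C\delta R,\qquad w\cdot(\nabla f(x')-q)\ge c\delta h.$$

Take an orthogonal basis $v_i$ of $V$ with $|v_i|=R$, so that $v_i\cdot(\nabla f(x)-q)=0$. Lemma A.4(i) gives $v_i'\in C\mathcal G_{j+1}(x')$ with

$$|v_i'-v_i|\le C\delta R,\qquad|v_i'\cdot(\nabla f(x')-q)|\le C\delta h.$$

Write $w=w_\perp+\sum\beta_iv_i'$ with $w_\perp$ orthogonal to all $v_i'$. Then $|\beta_i|\le C\delta$ and $|w_\perp\cdot q|\le C\delta^2h$. Therefore

$$w_\perp\cdot\nabla f(x')\ge c\delta h-C\delta^2h\ge c\delta h/2.$$

In particular $w_\perp\ne0$. The set $\mathcal G_{j+1}(x')$ contains the ball of radius $c|w_\perp|$ in the span of $w_\perp$ and the $v_i'$. Reducing this radius if necessary gives the statement for $j+1$.

**Step 3: proof of (iii).** Let $\mathcal E$ be the set from Lemma A.4(ii) for $\mathcal G_*$ and $z=q=0$, together with $\max f$. Take $C_0$ much larger than the constant obtained in Step 2.

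At a grid time with $F\ge C_0\eta/2$, there is $v\in\mathcal G_*$ with $|v|\le1$ and $v\cdot\nabla f=cF$. By (A.6), $f$ changes by $c\delta_0F$ within time $C/F$. By Step 2 the change is downward.

Summing over dyadic values of $F$ shows that $f(X)$ leaves any component of $\{\operatorname{dist}(\cdot,\mathcal E)>C_0\eta/2\}$ within time $C/\eta$. If it has visited the part of that component where $F\ge C_0\eta$, then by Step 2 it leaves at the bottom and never returns to that part. ∎

### A.4 Doeblin's Condition

From now on $\eta=\varepsilon\ell$, and Corollary A.6 is used with the set $\mathcal E$ just constructed.

**Proposition A.8.** *There are $T_0=C/\varepsilon$, $c_*>0$ and a probability measure $\mu$ on $[0,T_0]\times\mathcal B$ with the following property. If $A\subset[0,T_0]\times\mathcal B$ is relatively open and, for some $x$,*

$$\mathbb P_x\big((t,X_t)\in A\text{ for all }t\le T_0\big)\ge1-c_*,$$

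*then $\mu(A)\ge\ell^{-C}$.*

*Proof.* **The measure.** Put $\hat R_j=R_j+\varepsilon$. Let $\mu$ have density proportional to $\prod_{j=1}^d\hat R_j(y)^{-1}$.

Let $\rho_1\ge\dots\ge\rho_d$. Apply the covering bound to $Z_0,Z_1,\dots$ in turn. It shows that the set $\{y\in\mathcal B:\hat R_j\le\rho_j\text{ for all }j\}$ has volume at most

$$C\rho_d^d\prod_{j<d}(\rho_j/\rho_{j+1})^j=C\prod_j\rho_j.$$

Summing over dyadic $\rho_j$, the normalizing constant of $\mu$ is at most $C\ell^d/\varepsilon$.

**Nested sets.** Cut $[0,T_0]$ into intervals of length $1/\varepsilon$, with $\varepsilon T_0$ large and $c_*$ small. By Proposition A.7(iii), on one of these intervals $[t_0,t_1]$ the path stays in $A'=A\cap\{F<C_0\eta\}$ with probability greater than $1-4^{-d-1}$.

Let $p(t,y)$ be the probability that the path started from $(t,y)$ is outside $A'$ at some time in $[t,t_1]$. Put $A_k=\{p<4^{k-d-1}\}$. These sets are relatively open, $A_{d+1}\subset A'$, and $A_0$ contains a point $(t_0,y)$. By the strong Markov property, a path started in $A_k$ stays in $A_{k+1}$ until $t_1$ with probability at least $3/4$.

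**Induction.** Define

$$r_k=\hat R_k\ell^{-2k-2},\qquad Q_k(t,y)=[t,t+r_k(y)^2/\varepsilon]\times B(y,\ell r_k(y)).$$

We claim that if $(t,y)\in A_k$, $r=r_k(y)$ and $t+r^2/\varepsilon\le t_1$, then

$$\int_{A\cap Q_k(t,y)}\ \prod_{k<j\le d}\hat R_j^{-1}\ \ge\ \ell^{-C}r^{k+2}/\varepsilon.\tag{A.7}$$

The case $k=0$ proves the proposition.

Let $E=A_{k+1}\cap\big([t,t+r^2/(2\varepsilon)]\times B(y,\ell r/2)\big)$. While the path stays in $A'$, $f$ oscillates by at most $C\eta$. By (A.5), the mean square displacement of the stopped path in time $r^2/\varepsilon$ is at most $C\ell r^2$. So with probability at least $1/2$, the path stays in $E$ for time $r^2/(2\varepsilon)$.

Take $\mathbf u$ from Corollary A.6 if $R_k(y)\ge\varepsilon$, and a coordinate projection onto $\mathbb R^k$ otherwise. In both cases, inside $E$ the process $\mathbf u(X)$ has covariance comparable to $\varepsilon I$ and drift at most $C\varepsilon/r$.

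Krylov's estimate (1980, Ch. 2) concerns an Itô process in $\mathbb R^k$ with bounded drift and bounded, uniformly elliptic covariance. It says that the graph of the process spends expected time at most $C|G|^{1/(k+1)}$ in a set $G\subset[0,1]\times\mathbb R^k$. After rescaling, it shows that the image of $E$ under $(s,z)\mapsto(s,\mathbf u(z))$ has measure at least $cr^{k+2}/\varepsilon$. For $k=d$ this is (A.7).

For $k<d$, apply the Vitali covering lemma in the metric $\max(|z-z'|/\ell,\sqrt{\varepsilon|s-s'|})$. We get disjoint balls with centers $(s_i,z_i)\in E$ and radii $\rho_i=r_{k+1}(z_i)\le2r/\ell^2$, whose fivefold enlargements cover $E$. The image of an enlargement has measure at most $C\ell^k\rho_i^{k+2}/\varepsilon$. Therefore

$$\sum_i\rho_i^{k+2}\ge c\ell^{-k}r^{k+2}.$$

The cylinders $Q_{k+1}(s_i,z_i)$ are disjoint and lie in $Q_k(t,y)$. On the $i$-th one, $\hat R_{k+1}\le\ell^C\rho_i$. Summing (A.7) for $k+1$ over them gives (A.7) for $k$. ∎

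### A.5 Reaching a Minimum

Fix a point $x_i^*$ in each minimal set contained in $\{f\le H+4\}$.

**Proposition A.9.** *With probability at least $1-\varepsilon$, the diffusion comes within $\eta$ of some $x_i^*$ before time $T_*=\exp(\ell^C)$.*

*Proof.* Fix $a\in\mathcal E$. Write $x\to y$ if, from every point of $B(x,\eta)$, the diffusion hits

$$\overline B(y,\eta)\cup\{f\le a-3C_0\eta\}$$

within time $\ell^C/\varepsilon$ with probability at least $\exp(-\ell^C)$. The relation is transitive along chains of length $\ell^C$, at the cost of increasing $C$. It holds when $|x-y|\le\varepsilon\ell^3$, by Girsanov's theorem on a time interval of length $\varepsilon$.

For a constant $N$, put $G_N=\{|f-a|\le N\eta\}$. We prove by downward induction on $k$:

> $(\mathrm P_k)$ There is $\theta_k>0$ such that, for every $N$ and $z$, we have $x\to y$ whenever $x,y$ lie in one component of $G_N\cap B(z,\theta_kR_k(z))$. The exponent $C$ may depend on $N$.

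A ball meets $G_N$ in boundedly many components. So $(\mathrm P_k)$ has a *chaining* consequence: $x\to y$ for any two points of a connected subset of $G_N$ that is covered by $\ell^C$ balls, each of the above form or of radius $\eta$.

Let $R=R_k(z)$; we may assume $R\ge\varepsilon\ell^2$. Take $\mathbf u$ from Corollary A.6. Choose a large constant $p$, then a small $\theta=\theta_k$, and then $N'$ much larger than $N$, $C_0$ and $1/\theta$. Put

$$U=|\mathbf u-\mathbf u(y)|,\qquad h=pN'\eta/R,\qquad\Phi(U)=U^{-p}e^{-hU/\varepsilon}.$$

Let $\varkappa=p/U+h/\varepsilon$. On $G_{N'}\cap B(z,c_1R)$ we have

$$\mathcal L\Phi(U)/\Phi(U)\ge c\varepsilon\varkappa^2-C\varkappa(\varepsilon/U+N'\eta/R)\ge c'h^2/\varepsilon.$$

Let $\tau$ be the first time at which one of the following happens:

1. $U\le\eta$;
2. $f\le a-3C_0\eta$;
3. $f\ge a+N'\eta$;
4. $|X-z|\ge c_1R/10$.

Initially $U\le C\theta R$. Unless $\tau=0$, apply optional stopping to the submartingale $e^{-c'h^2t/\varepsilon}\Phi(U)$. For $T=C\theta R^2/(N'\eta)$, this gives

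$$\mathbb P(\tau\le T)\ge\Phi(C\theta R)/\Phi(\eta)-e^{-c'h^2T/\varepsilon}\ge\varepsilon^{C\theta N'}.$$

Apply Proposition A.7 with $L=N'\ell/(2C_0)$. Outside an event of probability $\varepsilon^{N'/(2C_0)}$, the third alternative is impossible, and the displacement before $\tau\wedge T$ is at most $C\sqrt\theta R$. So for small $\theta$, one of the first two alternatives occurs by time $T$ with probability at least $\frac12\varepsilon^{C\theta N'}$.

The second alternative already counts as success. In the first, follow the flow of $-D\mathbf u^\top(\mathbf u-\mathbf u(y))$ to its limit. This defines a continuous retraction $\Pi$ from $B(z,c_1R/10)$ into $\Xi=\{U=0\}\cap B(z,c_1R)$. It moves points by at most $2U$. By Corollary A.6(b), it multiplies $|f-a|$ by at most $C$.

Retracting the trajectory and the given component shows that $\Pi X_\tau$ is connected to $y$ in $\Xi\cap G_{CN'}$. Apply Corollary A.6(c) to dyadic values of $r$. It shows that $\Xi$ is covered by $C\ell$ balls, each of radius $\eta$ or of the form $B(z',\theta_{k+1}R_{k+1}(z'))$. For $k=d$ only the first kind is needed. Chaining gives $X_\tau\to\Pi X_\tau\to y$, which proves $(\mathrm P_k)$.

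Since $R_0=1$, chaining once more gives $x\to y$ along any path in $G_N\cap\mathcal B$.

Now start from $x$ with $f(x)\le H+3$. Let $J(x)$ count the levels of $\mathcal E$ that are at most $f(x)+2C_0\eta$. By Proposition A.7, with probability at least $1/2$ the diffusion reaches, within time $1/\varepsilon$, a point $x'$ with $|f(x')-a|\le C_0\eta$ for one of these levels $a$.

The component of $\{f\le f(x')\}$ containing $x'$ contains a minimal set, and hence a path from $x'$ to some $x_i^*$. Stop this path if it reaches the level $a-N\eta$, with $N$ large. With probability at least $\exp(-\ell^C)$, the diffusion then comes within $\eta$ of $x_i^*$, or reaches a point where $J<J(x)$.

The latter can happen only boundedly often. So an attempt of duration $\ell^C/\varepsilon$ succeeds with probability at least $\exp(-\ell^C)$. By (A.2), we can repeat the attempt $\exp(\ell^{C'})$ times without leaving $\{f\le H+3\}$. ∎

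## B Stability under a Small Drift

In Appendices B and C, $L=\ell^q$ for an arbitrary fixed $q\ge1$. Multiply $\varphi$ by a smooth cutoff supported in $\mathcal B$ and equal to $1$ on $\{f\le H+4\}$, and mollify at scale $\varepsilon$. This costs $O(\sqrt\varepsilon)$ and gives $|D^j\varphi|\le C\varepsilon^{1/2-j}$ for $j\ge1$.

Let $\bar P_t$ be the semigroup on $C_0(\mathcal B)$ of the diffusion killed on leaving $\mathcal B$, and let $\mathcal A$ be its generator. Norms without a subscript are supremum norms.

**Lemma B.1.** *We have $\|\partial_t\bar P_t\varphi\|\le\ell^C/t$ for $t\ge\ell^C/\varepsilon$.*

*Proof.* We first show that, for real $\theta\ne0$ and complex $g$ in the domain of $\mathcal A$,

$$\|g\|\le\Lambda\,(T_0+1/|\theta|)\,\|(i\theta-\mathcal A)g\|,\qquad\Lambda=\ell^C.\tag{B.1}$$

Normalize so that $g(x)=1=\|g\|$ for some $x$, and start the diffusion there. Put $T_1=T_0+2\pi/|\theta|$ and $\gamma=T_1\|(i\theta-\mathcal A)g\|$. Let $N_t=e^{-i\theta t}g(X_t)$, with $N_t=0$ after killing.

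On $[0,T_1]$, $N$ is a martingale up to a term of size $\gamma$. Also $|N-1|^2\le2(1-\operatorname{Re}N)$. Optional stopping gives

$$\mathbb P\Big(\sup_{t\le T_1}|N_t-1|\ge\delta\Big)\le2\gamma/\delta^2.$$

Suppose $\delta<1$ and $2\gamma\le c_*\delta^2$. For $0\le s\le2\pi/|\theta|$, apply the Markov property at time $s$ and Proposition A.8. They show that the set

$$\{(t,y):|e^{-i\theta t}g(y)-e^{i\theta s}|<\delta\}$$

has $\mu$-measure at least $\ell^{-C}$. Among these sets, at least $c/\delta$ are disjoint. Hence $\delta\ge\ell^{-C}$, which proves (B.1).

Boundary points of the spectrum are approximate eigenvalues, so (B.1) bounds the resolvent at $i\theta$. The origin is in the resolvent set because the exit time has bounded mean. A Neumann series extends the bound, with a factor $2$, to $z=-a+i\theta$ with

$$|a|\le a(\theta):=\big(2\Lambda(T_0+1/|\theta|)\big)^{-1}.$$

The function $\psi=(1-\varepsilon\mathcal A)^3\varphi$ is bounded by $C$. Laplace inversion gives

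$$\partial_t\bar P_t\varphi=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{ze^{zt}}{(1-\varepsilon z)^3}(z-\mathcal A)^{-1}\psi\,dz.$$

Move the contour to $z=-a(\theta)+i\theta$. The part $|\theta|\le1/T_0$ contributes at most $C\Lambda^2/t$. The rest contributes at most $\varepsilon^{-C}e^{-t/(4\Lambda T_0)}$. ∎

**Proposition B.2.** *For $T\le e^L$, we have $|\mathbb E\varphi(Y_T)-\mathbb E\varphi(X_T)|\le\beta L^C+e^{-L}$.*

*Proof.* We may assume $\beta\le L^{-C}$ with $C$ large. By Lemma A.1, we may kill both processes on leaving $\mathcal B$. Put

$$h(t,y)=\bar P_{T-t}\varphi(y),\qquad M_j=h(jT_0,Y_{jT_0}).$$

Let $\mathbb E_j$ be the conditional expectation at time $jT_0$. Let $\mathbb E_j^0$ be the same expectation with the extra drift switched off on the next block. Then $\mathbb E_j^0M_{j+1}=M_j$. Set

$$\omega_j=\mathbb E_j^0|M_{j+1}-M_j|.$$

On one block, the Girsanov exponent has quadratic variation at most $C\beta^2$. For any functional $G$ of the block with $|G|\le1$, this gives

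$$|\mathbb E_jG-\mathbb E_j^0G|\le C\beta\sqrt L\,\mathbb E_j^0|G|+e^{-3L}.\tag{B.2}$$

Apply (B.2) to the increments of $M$ and to the last, incomplete block. It remains to prove that $\sum_j\mathbb E\omega_j\le L^C$.

Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi''(s)=(|s|+e^{-3L})^{-1}$. It is $CL$-Lipschitz on $[-1,1]$. Define

$$\Psi_j(a)=\int\psi\big(a-h(jT_0+s,y)\big)\,\mu(ds,dy).$$

Except with probability $e^{-3L}$, the process is alive and in $\{f\le H+3\}$ at time $jT_0$. In that case killing on the next block is unlikely. Put $\omega'=\omega_j+e^{-3L}$. By Doob's inequality, with the drift switched off, $h$ stays within $C\omega'$ of $M_j$ throughout the block with probability at least $1-c_*/2$.

Proposition A.8 therefore gives $\mu\{|h(jT_0+\cdot,\cdot)-M_j|<C\omega'\}\ge\ell^{-C}$. Consequently

$$\Psi_j''(M_j+s)\ge\frac{\ell^{-C}}{|s|+\omega'}.$$

Write $D_j=\Psi_j(M_{j+1})-\Psi_j(M_j)$. Taylor's formula and Jensen's inequality yield

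$$\mathbb E_j^0D_j\ge\ell^{-C}\,\mathbb E_j^0\frac{(M_{j+1}-M_j)^2}{|M_{j+1}-M_j|+\omega'}\ge\ell^{-C}(\omega_j-e^{-3L}).$$

Since $\beta\le L^{-C}$, (B.2) turns this into $\mathbb E_jD_j\ge\ell^{-C}\omega_j-CLe^{-3L}$.

On the other hand, telescoping and Lemma B.1 give

$$\sum_jD_j\le CL+\sum_j\|\Psi_{j+1}-\Psi_j\|_{C[0,1]}\le CL\,\ell^C(1+L).$$

There are at most $e^L$ blocks, so $\sum_j\mathbb E\omega_j\le L^C$. ∎

## C Suitable Time Scaling

Put $\lambda=\varepsilon^{1/10}$, and let $S$ be a multiple of $\varepsilon$ within $\varepsilon$ of $1/\lambda$. Fix a small $c_0>0$. Call $x$ *calm* if

$$|\nabla f(x)|\le c_0\lambda^2\qquad\text{and}\qquad D^2f(x)\succeq-\lambda I.$$

The error made in one step is

$$\mathcal D_tg=\mathbb E[P_tg(x_{k+1})|\mathcal F_k]-P_{t+\varepsilon}g(x_k).$$

**Lemma C.1.** *Let $g\in C^1$ satisfy $\|g\|\le1$ and $\|\nabla g\|\le C\varepsilon^{-1/2}$.*

*(i) For all $t\ge0$, $|\mathcal D_tg|\le C\varepsilon^{3/2}/\min(1,t+\varepsilon)$.*

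*(ii) If $x_k$ is calm and $|t-S|\le\varepsilon$, then $|\mathcal D_tg|\le L^C\lambda\varepsilon^2P_{t+\varepsilon}|\nabla g|(x_k)+e^{-3L}$.*

*Proof.* **Derivatives of the semigroup.** For $t\le2S$, rescale time by $t$ and space by $\sqrt{\varepsilon t}$. The equation becomes $dZ=B(Z)ds+\hat\sigma(Z)dW$ on $[0,1]$, with $DB=-tD^2f$. Since $\varepsilon t^3\le1$, the higher derivatives of $B$ are bounded. The derivatives of $\hat\sigma$ are $O(\sqrt{\varepsilon S})$.

Let $J$ be the Jacobian of the flow. For a vector $v$, let $\mathsf D$ be the Malliavin derivative in the adapted direction $\dot k=\hat\sigma^{-1}(Z)Jv$. Then $\mathsf DZ_1=J_1v$. Integration by parts (Elworthy and Li, 1994) gives, for a smooth weight $V$,

$$\partial_v\mathbb E[g(Z_1)V]=\mathbb E\Big[g(Z_1)\Big(\partial_vV-\mathsf DV+V\int_0^1\dot k\cdot dW\Big)\Big].$$

Iterate this formula, starting from $V=1$ or from $\nabla\mathbb Eg(Z_1)=\mathbb E[J_1^\top\nabla g(Z_1)]$. Each derivative of order at most $3$ is then represented both as $\mathbb E[g(Z_1)V]$ and as $\mathbb E[\nabla g(Z_1)\cdot V]$.

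The weights are built by products and integrals from bounded functions of $Z$ and from solutions of linear equations

$$dU=(DB\,U+\Phi)\,ds+(D\hat\sigma\,U+\Phi')\,dW.$$

The terms $\Phi,\Phi'$ are built in the same way from earlier solutions. As long as $DB\preceq CI$, Itô's formula for $|U|^p$ and the Burkholder inequality give $\|V\|_{L^p}\le Cp^C$ for $2\le p\le1/(\varepsilon S)$. Without that restriction they give $\|V\|_{L^2}\le e^{CS}$.

The restriction always holds for $t\le1$. Using the semigroup property for $t>1$, we obtain, for $j=1,2,3$,

$$\|D^jP_tg\|\le C\big(\varepsilon(t\wedge1)\big)^{-j/2}\|g\|,\qquad\|D^jP_tg\|\le C(\varepsilon t)^{-(j-1)/2}\|\nabla g\|\quad(t\le1).\tag{C.1}$$

Now let $x$ be calm and $|t-S|\le\varepsilon$. The restriction holds until $X$ leaves $B(x,\lambda)$. Inside this ball, $|X-x|^2$ has drift at most $C\lambda|X-x|^2+c_0^2\lambda^3+C\varepsilon$. Its martingale part has quadratic variation at most $C\varepsilon\lambda^2S$. So from $B(x,\sqrt\varepsilon)$, the exit probability is at most $e^{-c\lambda^3/\varepsilon}$, which is far smaller than $e^{-CS}$.

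Take $p=CL$ and truncate the weights at $L^C$. With $G=P_t|\nabla g|+e^{-4L}$, we get on $B(x,\sqrt\varepsilon)$

$$|D^jP_tg|\le L^C(\varepsilon S)^{-(j-1)/2}G,\qquad|\nabla G|\le L^C(\varepsilon S)^{-1/2}G.\tag{C.2}$$

In particular $G$ varies by at most a factor $2$ on $B(x,C\varepsilon L)$, and $G(x)\le4P_\varepsilon G(x)$.

**One step.** Compare a step of (1) from $x=x_k$ with the increment of (2) over time $\varepsilon$. Their means differ by $O(\varepsilon^2|\nabla f(x)|+\varepsilon^3)$, and their second moments by $O(\varepsilon^3)$. Both have third moments $O(\varepsilon^3)$ and exponential tails at scale $\varepsilon$. For $u=P_tg$, Taylor's formula gives

$$|\mathcal D_tg|\le C\varepsilon^2(|\nabla f(x)|+\varepsilon)|\nabla u(x)|+C\varepsilon^3\sup_{B(x,C\varepsilon L)}\big(|D^2u|+|D^3u|\big)+e^{-9L}\|D^3u\|.$$

Now (C.1) gives (i), using the Lipschitz bound directly when $t\le\varepsilon$. Likewise (C.2) gives (ii). ∎

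**Lemma C.2.** *For $n\le e^L$, the expected number of indices $k<n$ at which $x_k$ is not calm is at most $\ell^C\lambda^{-4}/\varepsilon$.*

*Proof.* Measure time in units of $1/\varepsilon$ steps. Let $T_1=C\ell/\lambda$ and $a=cT_1^{-4}$. From a non-calm point $x$ we start an *episode*. Call it successful if the average of $|\nabla f(x_i)|^2$ over it is at least $a$. We show that this has probability at least $c$.

If $|\nabla f(x)|>c_0\lambda^2$, let the episode last a small constant time. The noise moves the iterates by $O(\sqrt\varepsilon)\ll\lambda^2$, so the gradient keeps half its size with probability at least $1/2$.

Otherwise let the episode last $T_1$. The matrix $A=I-\varepsilon D^2f(x)$ has norm $\alpha\ge1+\varepsilon\lambda$. Put $r=c/T_1$, and write

$$\nabla f(x+z)=\nabla f(x)+D^2f(x)z+N(z).$$

Compose $N$ with the projection onto $\overline B(0,r)$, which makes it globally $Cr$-Lipschitz. Let $z_i$ solve the modified recursion with the given noise, and let $\bar z_i$ solve it without noise. Then

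$$z_i-\bar z_i=\varepsilon\sum_{j\le i}A^{i-j}\xi_j+O\Big(\varepsilon r\sum_{j<i}\alpha^{i-j}|z_j-\bar z_j|\Big).$$

The first term is centered. Its $L^2$ and $L^4$ norms are comparable to $s_i=\varepsilon(\sum_{j<i}\alpha^{2j})^{1/2}$. Since $\alpha^{i-j}s_j\le s_i$, induction bounds the $L^4$ norm of the second term by $CrT_1s_i$, a small multiple of $s_i$.

Thus $\|z_i\|_{L^2}\ge cs_i$ and $\|z_i\|_{L^4}\le C\|z_i\|_{L^2}$. At the end of the episode $s_i\ge1$. By the Paley–Zygmund inequality, SGD leaves $B(x,r)$ during the episode with probability at least $c$. The noise alone moves it by $O(\sqrt{\varepsilon T_1})\ll r$. So $\varepsilon\sum|\nabla f(x_i)|\ge r/2$ with probability at least $c$, and Cauchy–Schwarz gives success.

Cover the non-calm indices by successive disjoint episodes. On the event of Lemma A.1, a successful episode of duration $\Theta$ lowers $f$ by at least $a\Theta/4\gg\sqrt{\varepsilon L}$. Between successful episodes, $f$ rises by at most $C\sqrt{\varepsilon L}$. Hence their total duration is at most $C/a$. The duration of an episode is known at its start, so the expected total duration of all episodes is also at most $C/a$. ∎

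**Proof of Theorem 2.1 for $n\le e^L$.** Telescoping Lemma C.1(i) shows that the last $S/\varepsilon$ steps can be replaced by the diffusion at a cost of $C\sqrt\varepsilon S$. We may therefore assume $T=n\varepsilon-S>0$ and study $\mathbb E\,P_S\varphi(x_{T/\varepsilon})$.

Let $\beta=4L^{C+1}\lambda$, with $C$ from Lemma C.1(ii). Let $w$ be the bounded classical solution of

$$\partial_tw+\mathcal Lw+\beta\varepsilon|\nabla w|=0,\qquad w_T=\varphi.$$

It is the maximal value of $\mathbb E\varphi(Y_T)$ over drifts with $|b|\le\beta\varepsilon$ (Fleming and Soner, 2006, Ch. IV). In particular $0\le w\le1$. Duhamel's formula reads

$$w_t=P_sw_{t+s}+\beta\varepsilon\int_0^sP_r|\nabla w_{t+r}|\,dr.$$

Together with (C.1), it gives $\|\nabla w_t\|\le C\varepsilon^{-1/2}$.

Fix $t=k\varepsilon$. For $0\le s\le\varepsilon$, put

$$I(s)=\beta\varepsilon\int_0^sP_{S+r}|\nabla w_{t+r}|(x_k)\,dr\in[0,1].$$

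Since $P_Sw_{t+\varepsilon}\le P_{S-\varepsilon+s}w_{t+s}$, we have for every such $s$

$$\mathbb E[P_Sw_{t+\varepsilon}(x_{k+1})|\mathcal F_k]-P_Sw_t(x_k)\le-I(s)+\mathcal D_{S-\varepsilon+s}w_{t+s}.\tag{C.3}$$

The right side is always at most $C\varepsilon^{3/2}$. If $x_k$ is calm, Lemma C.1(ii) bounds it by

$$-I(s)+\frac\varepsilon{4L}I'(s)+e^{-3L}.$$

Some $s$ satisfies $\frac\varepsilon{4L}I'(s)\le I(s)+e^{-3L}$. Otherwise we would have $I(\varepsilon)\ge e^{-3L}(e^{4L}-1)>1$. So at calm points the left side of (C.3) is at most $2e^{-3L}$.

Sum over $k$ and use Lemma C.2:

$$\mathbb E\,P_S\varphi(x_{T/\varepsilon})\le P_Sw_0(x_0)+\ell^C\sqrt\varepsilon\,\lambda^{-4}.$$

The first term on the right is a supremum of values $\mathbb E\varphi(Y_{n\varepsilon})$. By Proposition B.2, it is at most $\mathbb E\varphi(X_{n\varepsilon})+\lambda L^C$. Since $\sqrt\varepsilon\,\lambda^{-4}=\lambda$, this proves the upper bound. The same argument for $1-\varphi$ proves the lower bound. ∎

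**Proof of Theorems 2.1 and 2.2.** Let $t_*$ be the first multiple of $\varepsilon$ above $T_*/\varepsilon$. Choose $q$ so that $2t_*/\varepsilon\le e^L$. Let $X'$ denote either $Y$ or SGD indexed by $t=k\varepsilon$. Let $\Delta'$ be the corresponding error bound, already proved for $t\le2t_*$ and all starting points in $\{f\le H+2\}$.

Fix $\delta<1/4$ so small that the wells $\mathcal W_i(4\delta)$ are disjoint and each contains only one minimal set. By Lemma A.1 with parameter $c/\varepsilon$, for $j\le3$ each process started in $\mathcal W_i(j\delta)$ stays in $\mathcal W_i((j+1)\delta)$ until time $e^{c/\varepsilon}$, except with probability $e^{-c/\varepsilon}$.

By Proposition A.9 and (A.2), the numbers $\pi_i=\mathbb P(X_{t_*}\in\mathcal W_i(\delta))$ sum to $1-O(\varepsilon)$. Using Lipschitz cutoffs as test functions gives

$$\mathbb P\big(X'_{t_*}\in\mathcal W_i(2\delta)\big)=\pi_i+O(\Delta').$$

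From any $x\in\mathcal W_i(3\delta)$, the diffusion comes within $\eta$ of $x_i^*$ by time $T_*$ with probability $1-O(\varepsilon)$. The strong Markov property, Lemma B.1 and (C.1) give

$$P_{t_*}\varphi(x)=P_{t_*}\varphi(x_i^*)+O\big(\varepsilon+\ell^CT_*/t_*+\eta/\sqrt\varepsilon\big)=P_{t_*}\varphi(x_i^*)+O(\ell\sqrt\varepsilon).$$

For $2t_*\le t\le e^{c/\varepsilon}$, condition at time $t-t_*$ and apply the bound already proved. We obtain

$$\mathbb E\varphi(X'_t)=\sum_i\pi_iP_{t_*}\varphi(x_i^*)+O(\Delta'+\ell\sqrt\varepsilon).$$

The same formula holds for $X$, and both theorems follow. ∎

## D Sticking to a Critical Point and Choosing a Minimum

**Proof of Corollary 2.4.** Choose a small $\delta$ such that $|\nabla f|\ge c$ on $\{|f-a|\le2\delta\}$. Apply Lemma A.1 with parameter $c/\varepsilon$. From time $1/2$ after it enters $\{f\le a\}$, either process remains in $\{f\le a-\delta\}$ until time $e^{c/\varepsilon}$, except with probability $e^{-c/\varepsilon}$.

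Take a Lipschitz $\varphi$ with $\mathbf 1_{\{f\le a-\delta\}}\le\varphi\le\mathbf 1_{\{f\le a\}}$, and take $n$ with $n\varepsilon\in[t+\frac12,t+1]$. Then

$$\mathbb P(\tau\le t)\le\mathbb E\varphi(x_n)+e^{-c/\varepsilon}\le\mathbb P(\tau^X\le t+1)+2\Delta(\varepsilon).$$

Exchanging the two processes gives the other inequality. The factor $2$ is absorbed by increasing $C$. ∎

**Proof of Corollary 2.6.** By Proposition A.9 and (A.2), $X_{t_*}$ lies in $\bigcup_i\mathcal W_i(\delta/2)$ with probability $1-O(\varepsilon)$. By Lemma A.1, except with probability $O(\varepsilon)$, neither process visits two different wells before $t_*$.

Apply Theorem 2.1 at time $t_*$ to a cutoff equal to $1$ on $\mathcal W_i(\delta/2)$ and supported in $\mathcal W_i(\delta)$. This gives $p_i\ge p_i^X-O(\Delta(\varepsilon))$ for every $i$. Since $\sum_ip_i\le1$ and $\sum_ip_i^X\ge1-O(\varepsilon)$, both assertions follow after increasing $C$. ∎
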